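# POSITIVE DEFINITE $\mathcal{Z}$-TENSORS CAN HAVE DOUBLY EXPONENTIALLY SMALL EIGENVALUES AND NO SHORT SUM OF SQUARES CERTIFICATE OF LOW DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive definiteness of an even order symmetric $\mathcal{Z}$-tensor is usually tested by comparing the largest eigenvalue of a nonnegative tensor with a given number. In this paper, we study how many digits this comparison can require. For every fixed $m\ge3$, we prove that the least nonzero distance between an integer and the largest eigenvalue of a connected $m$-uniform hypergraph on at most $n$ vertices is $2^{-2^{\Theta(n)}}$. For every fixed even $m\ge4$, we obtain positive definite $\mathcal{Z}$-tensors, with $O(n)$ nonzero entries of bounded size, for which every rational Collatz–Wielandt certificate has $2^{\Omega(n)}$ digits. Their forms are sums of squares, but the same lower bound holds for every rational sum of squares certificate of degree below $cn$, where $c=c(m)>0$, even if a sum of squares multiplier is allowed. We also show that the exact comparison is PosSLP-hard for hypergraphs of bounded degree and one fixed integer threshold.

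**Key words:** *nonnegative tensors, largest eigenvalue, $\mathcal{Z}$-tensors, positive definiteness, hypergraphs, sums of squares*

**Mathematics Subject Classification:** *15A69, 15A18, 05C65, 68Q17*

## 1 Introduction

Let $\mathcal{A}=(a_{i_1\ldots i_m})$ be a real tensor of order $m$ and dimension $n$. All tensors in this paper are symmetric. For a vector $\mathbf{x}$, write

$$\mathcal{A}\mathbf{x}^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},\qquad (\mathcal{A}\mathbf{x}^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$

Following Qi [18] and Lim [13], $\lambda\in\mathbb{C}$ is an eigenvalue of $\mathcal{A}$ if some $\mathbf{x}\ne\mathbf{0}$ satisfies $(\mathcal{A}\mathbf{x}^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. The largest modulus of an eigenvalue is $\rho(\mathcal{A})$. Join two indices whenever they appear together in a nonzero entry. The tensor is weakly irreducible if the resulting graph is connected. We need the following form of the Perron–Frobenius theorem.

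**Theorem 1.1** ([8, 19])**.** *Let $\mathcal{A}$ be symmetric, nonnegative and weakly irreducible. Then $\rho(\mathcal{A})$ has a positive eigenvector, unique up to scaling and called the Perron vector. For every $\mathbf{x}>\mathbf{0}$,*

$$\min_i\frac{(\mathcal{A}\mathbf{x}^{m-1})_i}{x_i^{m-1}}\le\rho(\mathcal{A})\le\max_i\frac{(\mathcal{A}\mathbf{x}^{m-1})_i}{x_i^{m-1}}.\tag{1.1}$$

*Moreover, $\rho(\mathcal{A})=\max\{\mathcal{A}\mathbf{x}^m:\mathbf{x}\ge\mathbf{0},\ \|\mathbf{x}\|_m=1\}$.*

A $\mathcal{Z}$-tensor has the form $\mathcal{B}=s\mathcal{I}-\mathcal{A}$, where $\mathcal{I}$ is the unit tensor and $\mathcal{A}$ is nonnegative. Its smallest real eigenvalue is $\mu_{\min}=s-\rho(\mathcal{A})$. For even $m$, the form $\mathcal{B}\mathbf{x}^m$ is positive definite exactly when $\mu_{\min}>0$ [23].

The simplest examples come from an $m$-uniform hypergraph $\mathcal{G}=(V,E)$. Its adjacency tensor $\mathcal{A}_{\mathcal{G}}$ has the entry $1/(m-1)!$ at every ordering of every edge and zeros elsewhere [3]. It is weakly irreducible when $\mathcal{G}$ is connected. We write $\rho(\mathcal{G})=\rho(\mathcal{A}_{\mathcal{G}})$ and

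$$F_{\mathcal{G}}(\mathbf{x})=(s\mathcal{I}-\mathcal{A}_{\mathcal{G}})\mathbf{x}^m=s\sum_{v\in V}x_v^m-m\sum_{e\in E}\prod_{v\in e}x_v.\tag{1.2}$$

Ni, Qi and Wang [16] used eigenvalues to test the positive definiteness of forms. Deciding the nonnegativity of a general quartic form is NP-hard [9], but $\mathcal{Z}$-tensors are regarded as a tractable class. Their test was developed by Zhang, Qi and Zhou [23]. The number $\rho(\mathcal{A})$ can be computed by the method of Ng, Qi and Zhou [15], by inverse iteration [4], or by Newton–Noda iteration [14]. Friedland and Gaubert [7] proved that it can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Sheng and Ni [21] gave an inverse iteration that works on $\mathcal{B}$ itself. It produces positive vectors $\mathbf{x}$ and lower bounds $\min_i(\mathcal{B}\mathbf{x}^{m-1})_i/x_i^{m-1}$ for $\mu_{\min}$, stops at a prescribed tolerance, and reads off the sign. A second kind of test uses semidefinite programming [10], since a positive semidefinite $\mathcal{Z}$-tensor always gives a sum of squares [6].

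These results do not say what tolerance makes the answer correct, or whether the answer has a proof of reasonable length. For matrices, Gaussian elimination settles both questions. For general polynomials, repeated squaring produces doubly exponentially small minima (see [12]). O'Donnell [17] and Raghavendra and Weitz [20] used the same device to force huge coefficients in sum of squares proofs from polynomial constraints, in [20] up to degree $\Omega(\sqrt n)$. Our setting has no constraints, and the form must have the special shape (1.2). The closest tensor example we know is in [7, Section 8.3]. It is not symmetric, and it concerns an eigenvector with doubly exponentially large entries.

In this paper, we prove the following. The order $m\ge3$ is fixed, and the integer $s$ and the constant $c>0$ depend only on $m$.

1. The least nonzero distance between an integer and $\rho(\mathcal{G})$, over connected $m$-uniform hypergraphs on at most $n$ vertices, is $2^{-2^{\Theta(n)}}$ (Theorem 4.2).
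2. For even $m$ and large $n$, there are positive definite forms (1.2) in at most $n$ variables for which every rational vector proving $\rho(\mathcal{G})<s$ through (1.1) has at least $2^{cn}$ digits. Every rational representation of these forms as a quotient of sums of squares has degree at least $cn$ or at least $2^{cn}$ digits (Theorem 5.4).
3. Deciding whether $\rho(\mathcal{G})<s$ is PosSLP-hard (Theorem 6.2).

All the hypergraphs we construct are connected and have bounded degree. The first two results need no complexity assumption.

The rest of the paper runs as follows. Section 2 introduces a class of overdetermined quadratic systems, and Section 3 turns each of them into a hypergraph. Sections 4, 5 and 6 prove the three results in order. Section 7 contains closing remarks.

In what follows, "bounded" and $O(\cdot)$ refer to constants depending only on $m$. The *length* of a list of rational numbers is the total number of binary digits in their numerators and denominators.

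## 2 Admissible Systems

In this section, we describe the computations that a $\mathcal{Z}$-tensor can carry. Each unknown satisfies two equations, one for itself and one for its square. The second will supply the dominant diagonal terms that a $\mathcal{Z}$-tensor needs.

**Definition 2.1.** Let $0<\kappa\le1/4$. An *admissible system* of size $p$ consists of numbers $z_1,\ldots,z_p\in[-1/2,1/2]$ and polynomials $P_a,Q_a$ in $X_1,\ldots,X_p$ such that

$$z_a=P_a(\mathbf{z}),\qquad z_a^2=Q_a(\mathbf{z}),\qquad 1\le a\le p,\tag{2.1}$$

and the following conditions hold:

(i) each of the $2p$ polynomials is a sum of at most three terms $\pm\kappa^\nu X_bX_c$, where $\nu\in\{1,2,3\}$, $0\le b,c\le p$ and $X_0=1$;

(ii) each of $X_1,\ldots,X_p$ occurs in at most five of these polynomials.

We say that a polynomial *vanishes doubly* at a point if its value and its gradient are zero there. This is the case for any product of two polynomials that vanish at the point.

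**Lemma 2.2.** *Given an admissible system, put $\gamma=\sqrt\kappa$. The vector $\mathbf{z}$ can be extended, by entries of the form $\gamma z_bz_c$, to a vector $\boldsymbol{\zeta}\in[-1/2,1/2]^d$ with $d=O(p)$, for which there are polynomials*

$$G_i(\boldsymbol{\delta})=\delta_i^2+\gamma R_i(\gamma,\boldsymbol{\delta}),\qquad 1\le i\le d,\tag{2.2}$$

*of degree at most three in $\boldsymbol{\delta}$ that vanish doubly at $\boldsymbol{\zeta}$. The $R_i$ are integer polynomials with bounded degree and bounded sum of absolute coefficients. Each $G_i$ involves a bounded number of variables, and each variable occurs in a bounded number of the $G_i$.*

*Proof.* Consider the unordered pairs $bc$ with $b,c\ge1$ such that $b=c$ or $X_bX_c$ occurs in some $P_a$ or $Q_a$. For each pair introduce a variable $Y_{bc}$ with value $\gamma z_bz_c$. Let $\boldsymbol{\delta}=(\mathbf{X},\mathbf{Y})$, and let $\boldsymbol{\zeta}$ be the vector of values. Then $d\le8p$.

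In $P_a$ and $Q_a$, replace each $\kappa^\nu X_bX_c$ with $b,c\ge1$ by $\gamma^{2\nu-1}Y_{bc}$. This does not change their values at $\boldsymbol{\zeta}$. The resulting polynomials $\widehat P_a,\widehat Q_a$ are affine in $\boldsymbol{\delta}$ and divisible by $\gamma$. By (2.1), the polynomials

$$\phi_a=X_a-\widehat P_a,\qquad \psi_a=Y_{aa}-\gamma\widehat Q_a,\qquad r_{bc}=Y_{bc}-\gamma X_bX_c$$

vanish at $\boldsymbol{\zeta}$. To the variables $X_a$ and $Y_{bc}$ we attach, respectively,

$$G_a=\phi_a^2,\qquad G_{bc}=r_{bc}^2-r_{bb}r_{cc}+\psi_b\psi_c .$$

Both vanish doubly at $\boldsymbol{\zeta}$. The two quartic terms in $G_{bc}$ cancel, so the degrees are at most three. Setting $\gamma=0$ gives $X_a^2$ and $Y_{bc}^2$. This proves (2.2), and the bounds on $R_i$ follow from Definition 2.1 (i).

Finally, join $a$ to every $b\ge1$ such that $X_b$ occurs in $P_a$ or $Q_a$. This graph has bounded degree. The two subscripts of any $Y_{bc}$ are within distance two of each other. All subscripts in $G_a$ or $G_{bc}$ are within distance three of $a$ or $b$, respectively. This gives the last assertion. □

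## 3 Realizing an Admissible System Via a Hypergraph

Fix $m\ge3$, and let $\gamma=1/K$ and $\kappa=K^{-2}$, where the integer $K$ will be chosen in Lemma 3.1. Consider an admissible system with a distinguished index $o\le p$, and apply Lemma 2.2, numbering the entries so that $\zeta_o=z_o$.

Define the cubic and quadratic forms

$$\widetilde G_i(\xi,\boldsymbol{\delta})=\xi^3G_i(\boldsymbol{\delta}/\xi),\qquad H_i=\partial\widetilde G_i/\partial\xi .$$

By Euler's identity, $\widetilde G_i$ vanishes doubly at $(1,\boldsymbol{\zeta})$, and in particular $H_i(1,\boldsymbol{\zeta})=0$. Put

$$\Psi_i(\xi,\boldsymbol{\delta})=\xi^m+\binom m2\xi^{m-3}\widetilde G_i+\sum_{j=2}^{\lfloor m/2\rfloor}\binom m{2j}\xi^{m-2j}H_i^{\,j}.$$

Then $\Psi_i$ is a form of degree $m$, and $\Psi_i-\xi^m$ vanishes doubly at $(1,\boldsymbol{\zeta})$. At $\gamma=0$ we have $\widetilde G_i=\xi\delta_i^2$ and $H_i=\delta_i^2$, so that

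$$\Psi_i\big|_{\gamma=0}=\tfrac12\big[(\xi+\delta_i)^m+(\xi-\delta_i)^m\big].\tag{3.1}$$

We now introduce $2d$ variables $x_i^+,x_i^-$ and substitute

$$\xi_i=\frac{x_i^++x_i^-}{2},\qquad \delta_i=\frac{x_i^+-x_i^-}{2}.$$

Let $U_i$ consist of $i$, $\min\{i+1,d\}$ and the indices of the variables in $G_i$. For $\epsilon\in\{-1,0,1\}$, define

$$F_\epsilon(\mathbf{x})=\sum_{i=1}^d\Big[|U_i|^{m-1}\sum_{j\in U_i}\Psi_j(\xi_j,\boldsymbol{\delta})-\Big(\sum_{j\in U_i}\xi_j\Big)^m\Big]+\epsilon\gamma\,\xi_o^{m-3}\delta_o^3.\tag{3.2}$$

Let $\mathbf{x}_*$ be the point $x_i^\pm=1\pm\zeta_i$. Its entries lie in $[1/2,3/2]$, and at this point $\xi_i=1$ and $\boldsymbol{\delta}=\boldsymbol{\zeta}$. The form $|U|^{m-1}\sum_{j\in U}\xi_j^m-(\sum_{j\in U}\xi_j)^m$ vanishes doubly when all $\xi_j=1$. Hence

$$F_0(\mathbf{x}_*)=0,\qquad \nabla F_0(\mathbf{x}_*)=\mathbf{0},\qquad F_\epsilon(\mathbf{x}_*)=\epsilon\gamma z_o^3.\tag{3.3}$$

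Call a tuple of variables *local* if all of them belong to $\{x_j^\pm:j\in U_i\}$ for a single $i$.

**Lemma 3.1.** *There are integers $s_0\ge1$ and $K\ge4^{m+1}$, depending only on $m$, such that*

$$F_\epsilon(\mathbf{x})=(s_0\mathcal{I}-\mathcal{A}_\epsilon)\mathbf{x}^m,$$

*where $\mathcal{A}_\epsilon$ is symmetric, nonnegative and weakly irreducible. Its entries are at least $2^{-m-1}$ on local tuples and are zero elsewhere. They are bounded and have a common denominator $q_0$ depending only on $m$.*

*Proof.* Put $w_j=\sum_{i:\,j\in U_i}|U_i|^{m-1}$. These numbers are bounded by Lemma 2.2. By (3.1),

$$F_\epsilon=\sum_j\frac{w_j}{2}\big[(x_j^+)^m+(x_j^-)^m\big]-\sum_i\Big(\sum_{j\in U_i}\xi_j\Big)^m+\gamma R.$$

The form $\Psi_j(\xi_j,\boldsymbol{\delta})$ involves only variables with indices in $U_j$, so $R$ contains only local monomials. Each index lies in a bounded number of the sets $U_j$. Thus the coefficients of $R$ are bounded, independently of $K$.

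Choose $s_0$ to be an upper bound for all possible $w_j$. The tensor of $(\sum_{j\in U_i}\xi_j)^m$ has the entry $2^{-m}$ at every tuple from $\{x_j^\pm:j\in U_i\}$. Therefore every local entry of $\mathcal{A}_\epsilon$ is bounded and is at least $2^{-m}-O(\gamma)$. A sufficiently large $K$ gives the stated lower bound.

The tensor is weakly irreducible because $i,i+1\in U_i$ for $i<d$. Finally, the entries of $m!\,2^m\mathcal{A}_\epsilon$ are integer polynomials of bounded degree in $1/K$, which gives $q_0$. □

From now on $K$ has this value. The next lemma shows that the last term of (3.2) decides the sign of the smallest eigenvalue.

**Lemma 3.2.** *The numbers $s_0-\rho(\mathcal{A}_\epsilon)$ and $\epsilon z_o$ have the same sign, zero included, and $|s_0-\rho(\mathcal{A}_\epsilon)|\le|z_o|^3$.*

*Proof.* By Theorem 1.1, $s_0-\rho(\mathcal{A}_\epsilon)$ is the minimum of $F_\epsilon$ over $\mathbf{x}\ge\mathbf{0}$ with $\|\mathbf{x}\|_m=1$. For such an $\mathbf{x}$, put $h_v=x_v/x_{*v}\in[0,2]$.

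By (3.3), $\mathbf{x}_*$ is an eigenvector of $\mathcal{A}_0=(a_{v_1\ldots v_m})$ with eigenvalue $s_0$. Together with symmetry, this gives

$$F_0(\mathbf{x})=\sum_{v_1,\ldots,v_m}a_{v_1\ldots v_m}x_{*v_1}\cdots x_{*v_m}\Big(\frac1m\sum_{l=1}^mh_{v_l}^m-\prod_{l=1}^mh_{v_l}\Big).\tag{3.4}$$

Every term is nonnegative by the arithmetic–geometric mean inequality. By its equality case and weak irreducibility, $F_0(\mathbf{x})=0$ only if $\mathbf{x}$ is a multiple of $\mathbf{x}_*$.

Let $\bar h=\max\{h_o^+,h_o^-\}$ and $\omega=|h_o^+-h_o^-|\le\bar h$. Keep just one term of (3.4), in which the larger of $h_o^\pm$ appears $m-1$ times and the other appears once. For $0\le t\le1$,

$$t^m-mt+m-1=(1-t)^2\sum_{j=0}^{m-2}(m-1-j)t^j\ge(m-1)(1-t)^2 .$$

It follows that

$$F_0(\mathbf{x})\ge2^{-m-1}\,2^{-m}\,\frac{m-1}{m}\,\bar h^{m-2}\omega^2\ge\gamma\,\bar h^{m-3}\omega^3.\tag{3.5}$$

We also have

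$$0\le\xi_o\le\bar h,\qquad \delta_o=z_o\,\frac{h_o^++h_o^-}{2}+\frac{h_o^+-h_o^-}{2}.\tag{3.6}$$

Suppose that $\epsilon z_o\ge0$. Then $\epsilon\delta_o\ge-\omega/2$, and (3.5) gives $F_\epsilon\ge\frac78F_0\ge0$. So $F_\epsilon$ can vanish only at a multiple of $\mathbf{x}_*$. By (3.3), the minimum is positive if $\epsilon z_o>0$ and is zero if $\epsilon z_o=0$. If $\epsilon z_o<0$, then (3.3) shows that the minimum is negative.

In all cases, (3.6) gives $|\delta_o|^3\le4|z_o|^3\bar h^3+\omega^3/2$. Hence, by (3.5),

$$F_\epsilon(\mathbf{x})\ge\tfrac12F_0(\mathbf{x})-4\gamma|z_o|^3\bar h^m\ge-|z_o|^3 .$$

Since $\|\mathbf{x}_*\|_m\ge1$, (3.3) shows that the minimum is at most $|z_o|^3$. □

It remains to remove the weights.

**Theorem 3.3.** *For every $m\ge3$ there are integers $K\ge2$ and $s\ge1$, and constants $C,c_0>0$, with the following property. Take an admissible system of size $p$ with $\kappa=K^{-2}$, an index $o$, and $\epsilon\in\{-1,0,1\}$. From $o$, $\epsilon$ and the polynomials $P_a,Q_a$ alone, one can construct in polynomial time a connected $m$-uniform hypergraph $\mathcal{G}$, with at most $Cp$ vertices and maximum degree at most $C$, such that:*

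(i) *$s-\rho(\mathcal{G})$ has the same sign as $\epsilon z_o$, and $|s-\rho(\mathcal{G})|\le C|z_o|^3$;*

(ii) *$F_{\mathcal{G}}(\widehat{\mathbf{x}})=c_0\epsilon z_o^3$ for a vector $\widehat{\mathbf{x}}$ whose entries have the form $1\pm z_a$ or $1\pm K^{-1}z_bz_c$, and include all the numbers $1\pm z_a$;*

(iii) *if $\epsilon=0$, then $\widehat{\mathbf{x}}$ is the Perron vector of $\mathcal{G}$.*

*Proof.* The tensor $\mathcal{A}'=q_0\mathcal{A}_\epsilon$ has integer entries in $[0,M]$, for an integer $M$ depending only on $m$. The vertices of $\mathcal{G}$ are the triples $(l,v,g)$, where $1\le l\le m$, $v$ is one of the $2d$ variables, and $g\in\mathbb{Z}/M\mathbb{Z}$. The set

$$\{(1,v_1,g_1),\ldots,(m,v_m,g_m)\}$$

is an edge if the least nonnegative residue of $g_1+\cdots+g_m$ is less than $a'_{v_1\ldots v_m}$.

For each tuple $(v_1,\ldots,v_m)$ with $v_l=v$, the vertex $(l,v,g)$ lies in exactly $M^{m-2}a'_{v_1\ldots v_m}$ edges of that type. Each $v$ is in a bounded number of local tuples, so the degrees are bounded.

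If $(v,v')$ is local and $l\ne l'$, then $(l,v,g)$ and $(l',v',g')$ share an edge. Indeed, we may fill the other $m-2\ge1$ positions with $v$ and choose their residues to make the sum zero. Hence $\mathcal{G}$ is connected.

Lift a vector $\mathbf{x}\in\mathbb{R}^{2d}$ by giving the vertex $(l,v,g)$ the value $x_v$. By the edge count and the symmetry of $\mathcal{A}'$, the Perron vector of $\mathcal{A}_\epsilon$ lifts to a positive eigenvector of $\mathcal{A}_{\mathcal{G}}$ with eigenvalue $M^{m-2}q_0\rho(\mathcal{A}_\epsilon)$. By (1.1), this eigenvalue is $\rho(\mathcal{G})$. With $s=M^{m-2}q_0s_0$, assertion (i) follows from Lemma 3.2.

The same count shows that the value of $F_{\mathcal{G}}$ at the lift of $\mathbf{x}$ is $mM^{m-1}q_0F_\epsilon(\mathbf{x})$. Let $\widehat{\mathbf{x}}$ be the lift of $\mathbf{x}_*$. Then (ii) and (iii) follow from (3.3). □

For the rest of the paper, $s=s(m)$ denotes the integer in Theorem 3.3.

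## 4 Separation Analysis

In this section, we construct an admissible system of linear size with a doubly exponentially small entry. A chain of repeated products supplies only the first half of (2.1), so further unknowns are needed. We use powers of three because Section 5 needs an odd base.

An integer has *weight at most $t$* if it is a sum of at most $t$ terms $\pm3^j$ with $j\ge0$.

**Lemma 4.1.** *Let $k\ge2$, $0<\kappa\le1/4$ and $W=5k\cdot3^k$. There is an admissible system of size at most $16k$ with an entry $z_o=\kappa^W$. Every entry is $\kappa^w$ for a positive integer $w$ satisfying $|w-5k\Sigma|\le5k$ for some $\Sigma$ of weight at most three.*

*Proof.* For $0\le j\le k$, put $d_j=k-j$ and

$$\begin{aligned}
Z_j&=5k\cdot3^j, & L_j&=Z_j-5d_j,\\
M_j&=2Z_j-5d_j+3, & N_j&=4Z_j-5d_j+6,\\
S_j&=W-2Z_j+3d_j-1,\quad & T_j&=W-Z_j+3d_j .
\end{aligned}$$

Note that $L_0=T_k=0$, $L_k=W$ and $T_0=W-2k$.

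We take one unknown, with value $\kappa^w$, for each label $w$ in the first column of Table 1. The other columns express $w$ and $2w$ in the form $w'+w''+\nu$. Each identity follows by substituting $Z_{j+1}=3Z_j$ and $d_{j+1}=d_j-1$.

Table 1: The exponents and their two relations

| label $w$ | $w=$ | $2w=$ |
|---|---|---|
| integers $1\le w\le5k$ | $(w-1)+0+1$ | $w+(w-1)+1$ |
| integers $T_0<w\le W+3k$ | $(w-1)+0+1$ | $w+(w-1)+1$ |
| $Z_j$, $0\le j<k$ | $L_j+(5d_j-1)+1$ | $M_j+(5d_j-4)+1$ |
| $M_j$, $0\le j<k$ | $L_j+Z_j+3$ | $L_j+L_{j+1}+1$ |
| $L_{j+1}$, $0\le j<k-1$ | $M_j+Z_j+2$ | $M_j+N_j+1$ |
| $N_j$, $0\le j<k-1$ | $L_{j+1}+Z_j+1$ | $M_j+M_{j+1}+1$ |
| $S_j$, $0\le j<k$ | $T_{j+1}+Z_j+2$ | $T_j+T_{j+1}+1$ |
| $T_j$, $0\le j<k$ | $S_j+Z_j+1$ | $S_j+(W+3d_j)+1$ |

Each $w'$ and $w''$ is either a label or $0$, which stands for $X_0=1$. In particular, $5d_j-1$ and $5d_j-4$ belong to the first row, while $W+3d_j$ and $L_k=W$ belong to the second. The table therefore gives (2.1), with each $P_a$ and $Q_a$ a single term $\kappa^\nu X_bX_c$.

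There are $16k-2$ labels, all positive. Each of $Z_j$, $M_j$ and $L_j$ occurs in at most five relations, and every other label occurs in at most four. The last assertion follows from the definitions, using $4Z_j=Z_{j+1}+Z_j$. □

**Theorem 4.2.** (i) *Let $m\ge2$, and let $\mathcal{G}$ be a connected $m$-uniform hypergraph on $n$ vertices. For every integer $t\ne\rho(\mathcal{G})$,*

$$|\rho(\mathcal{G})-t|\ge(2n^{m-1}+1)^{-n(m-1)^{n-1}}.$$

(ii) *For every $m\ge3$ there is $c>0$ such that, for all large $n$, there are connected $m$-uniform hypergraphs $\mathcal{G}^+$ and $\mathcal{G}^-$ of bounded degree on at most $n$ vertices with*

$$s-2^{-2^{cn}}\le\rho(\mathcal{G}^+)<s<\rho(\mathcal{G}^-)\le s+2^{-2^{cn}}.$$

*Proof.* Part (i) is Liouville's argument. The characteristic polynomial of $\mathcal{A}_{\mathcal{G}}$ is monic of degree $n(m-1)^{n-1}$, and its roots are the eigenvalues [3, 18]. It has integer coefficients, being the resultant of the forms $\lambda x_v^{m-1}-(\mathcal{A}_{\mathcal{G}}\mathbf{x}^{m-1})_v$, whose coefficients lie in $\mathbb{Z}[\lambda]$. By (1.1), all its roots have modulus at most $n^{m-1}$.

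We may assume that $|\rho(\mathcal{G})-t|\le1$. The minimal polynomial of $\rho(\mathcal{G})$ takes a nonzero integer value at $t$. Each of its linear factors has modulus at most $2n^{m-1}+1$ at $t$, and (i) follows.

For (ii), apply Theorem 3.3 with $\epsilon=\pm1$ to the system of Lemma 4.1 with $k=\lfloor n/(16C)\rfloor$. The signs are as stated, and $|s-\rho(\mathcal{G}^\pm)|\le C\kappa^{3W}\le2^{-3^k}$ for large $k$. □

For $m\ge3$, the two parts show that the least nonzero distance to an integer is $2^{-2^{\Theta(n)}}$. For graphs, part (i) gives the much larger bound $(2n+1)^{-n}$.

The choice $\epsilon=0$ is also of interest. It gives a hypergraph with $\rho(\mathcal{G})=s$ whose Perron vector is rational and has all entries in $[1/2,3/2]$. Two of these entries have the ratio $(K^{2W}+1)/(K^{2W}-1)$, which has $2^{\Omega(n)}$ digits in lowest terms.

## 5 Certifying the Positive Definiteness of an Even Order $\mathcal{Z}$-tensor

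In this section, $m\ge4$ is even, $\mathcal{G}$ is connected, and $\mathcal{B}=s\mathcal{I}-\mathcal{A}_{\mathcal{G}}$. We consider the two kinds of proof that the existing tests supply.

A *Collatz–Wielandt certificate* is a rational vector $\mathbf{u}>\mathbf{0}$ with $\mathcal{B}\mathbf{u}^{m-1}>\mathbf{0}$. By (1.1), it proves that $\mu_{\min}>0$. A stored iterate of [21, Algorithm 3] whose lower bound is positive is a certificate of this kind.

A *sum of squares certificate* is an identity

$$F_{\mathcal{G}}\cdot\sum_i\alpha_ig_i^2=\sum_j\beta_jf_j^2,\tag{5.1}$$

where the sums are nonempty, $\alpha_i,\beta_j$ are positive rational numbers, and $g_i,f_j$ are nonzero rational polynomials. It proves that $F_{\mathcal{G}}\ge0$. Its *degree* is the largest degree of the $g_i$ and $f_j$. Its *length* is that of the list of all weights and nonzero coefficients. The multiplier is allowed to have zeros.

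Both kinds of certificate exist whenever $\mathcal{B}$ is positive definite. We recall the standard argument (see [6, 23]).

**Lemma 5.1.** *If $\mathcal{B}$ is positive definite, then it has a Collatz–Wielandt certificate, and a sum of squares certificate of degree $m/2$ with multiplier $1$.*

*Proof.* Any rational vector $\mathbf{u}$ close enough to the Perron vector is a Collatz–Wielandt certificate. With $h_v=x_v/u_v$, we have

$$F_{\mathcal{G}}(\mathbf{x})=\sum_vu_v(\mathcal{B}\mathbf{u}^{m-1})_v\,h_v^m+\sum_{e\in E}\Big(\prod_{v\in e}u_v\Big)\Big(\sum_{v\in e}h_v^m-m\prod_{v\in e}h_v\Big).$$

By a theorem of Hurwitz [11], for even $m$ the last factor is a positive rational combination of squares of rational forms. □

Our lower bound is a quantitative version of the classical fact that a sum of squares has even valuation. We need two arithmetic lemmas. Recall that $\gamma=1/K$, and write $\operatorname{ord}\theta=\log_\gamma|\theta|$ for real $\theta\ne0$.

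**Lemma 5.2.** *Let $\theta=\sum_\nu c_\nu\gamma^\nu\ne0$ be a finite sum with integer exponents and integer coefficients, where $\sum_\nu|c_\nu|\le2^b$. Then $\operatorname{ord}\theta$ is within $b+1$ of one of the exponents.*

*Proof.* Suppose not, and put $\tau=\operatorname{ord}\theta$. The terms with $\nu>\tau+b+1$ contribute less than $2^b\gamma^{\tau+b+1}\le\gamma^\tau/2$ in absolute value. All other terms have $\nu<\tau-1$. If there are any, their sum is an integer multiple of $\gamma^{\nu_0}$, where $\nu_0$ is the largest of their exponents. So their sum is zero or exceeds $2\gamma^\tau$ in absolute value. In both cases $|\theta|\ne\gamma^\tau$, a contradiction. □

**Lemma 5.3.** *If $\Sigma$ has weight at most $t\le k$, then $|3^{k+1}-2\Sigma|\ge3^{k-t}$.*

*Proof.* Write $\Sigma=\sum_ja_j3^j$ with $\sum_j|a_j|\le t$. If $a_j\ge2$, replace $(a_j,a_{j+1})$ by $(a_j-3,a_{j+1}+1)$, and act symmetrically if $a_j\le-2$. This decreases $|a_j|$ and does not increase $\sum_j|a_j|$. Working upward from $j=0$, we reach $|a_j|\le1$ for all $j\le k$.

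One of the $t+1$ digits $a_{k-t},\ldots,a_k$ is zero, say $a_j$. Then $\Sigma=3^{j+1}q+r$ with $q\in\mathbb{Z}$ and $|2r|<3^j$. Thus $3^{k+1}-2\Sigma$ is within $3^j$ of an odd multiple of $3^{j+1}$, and its absolute value is at least $2\cdot3^j$. □

**Theorem 5.4.** *For every even $m\ge4$ there is $c>0$ such that, for all large $n$, there is a connected $m$-uniform hypergraph $\mathcal{G}$ of bounded degree on at most $n$ vertices for which $\mathcal{B}=s\mathcal{I}-\mathcal{A}_{\mathcal{G}}$ is positive definite and:*

(i) *every Collatz–Wielandt certificate has length at least $2^{cn}$;*

(ii) *every sum of squares certificate has degree at least $cn$ or length at least $2^{cn}$.*

*Proof.* Let $\mathcal{G}=\mathcal{G}^+$ and $k=\lfloor n/(16C)\rfloor$ be as in the proof of Theorem 4.2. Then $0<\mu_{\min}\le2^{-3^k}$.

(i) Clearing denominators in a certificate of length $\ell$ gives a positive integer vector $\mathbf{u}$ with entries at most $2^\ell$. The entries of $\mathcal{B}\mathbf{u}^{m-1}$ are positive integers. By (1.1), $\mu_{\min}\ge2^{-\ell(m-1)}$, so $\ell\ge3^k/(m-1)$.

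(ii) Let (5.1) have degree $D\le k/24$ and length $\ell$. Let $\widehat{\mathbf{x}}$ be the vector of Theorem 3.3, so that

$$F_{\mathcal{G}}(\widehat{\mathbf{x}})=c_0\gamma^{6W},\qquad 6W=10k\cdot3^{k+1}.\tag{5.2}$$

Substitute $\mathbf{x}=\widehat{\mathbf{x}}+\mathbf{y}$ in (5.1), and order the monomials in $\mathbf{y}$ lexicographically. Consider the smallest monomial that occurs in any $g_i(\widehat{\mathbf{x}}+\mathbf{y})$, and let $\widehat g_i$ be its coefficient in the $i$-th polynomial. The smallest monomial of $\sum_i\alpha_ig_i^2$ is the square of this one, and its coefficient is $\sum_i\alpha_i\widehat g_i^{\,2}>0$. Define $\widehat f_j$ in the same way. Since $F_{\mathcal{G}}(\widehat{\mathbf{x}})\ne0$, comparing the smallest terms of (5.1) gives

$$F_{\mathcal{G}}(\widehat{\mathbf{x}})\sum_i\alpha_i\widehat g_i^{\,2}=\sum_j\beta_j\widehat f_j^{\,2}>0 .$$

Each sum has at most $\ell$ terms, and all weights lie in $[2^{-\ell},2^\ell]$. Choosing $\widehat g_i$ and $\widehat f_j$ of largest absolute value, we obtain

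$$\operatorname{ord}F_{\mathcal{G}}(\widehat{\mathbf{x}})=2\operatorname{ord}\widehat f_j-2\operatorname{ord}\widehat g_i+O(\ell).\tag{5.3}$$

We next locate $\operatorname{ord}\widehat g_i$. For some positive integer $q\le2^\ell$, the polynomial $qg_i$ has integer coefficients whose absolute values sum to at most $4^\ell$. Each entry of $\widehat{\mathbf{x}}$ is $1\pm\gamma^{2w}$ or $1\pm\gamma^{2w+2w'+1}$, where $w,w'$ are exponents from Lemma 4.1. Expanding $qg_i(\widehat{\mathbf{x}}+\mathbf{y})$ therefore gives

$$q\widehat g_i=\sum_\nu c_\nu\gamma^\nu,\qquad c_\nu\in\mathbb{Z},\qquad \sum_\nu|c_\nu|\le3^D4^\ell .$$

Every $\nu$ is a sum of at most $D$ numbers of the form $2w$ or $2w+2w'+1$. By Lemmas 4.1 and 5.2,

$$\operatorname{ord}\widehat g_i=10k\Sigma_1+O(\ell+kD)$$

for an integer $\Sigma_1$ of weight at most $6D$. The same holds for $\widehat f_j$, with an integer $\Sigma_2$.

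Substituting these estimates and (5.2) into (5.3), we find

$$10k\,\big|3^{k+1}-2(\Sigma_2-\Sigma_1)\big|=O(\ell+kD).$$

The integer $\Sigma_2-\Sigma_1$ has weight at most $12D\le k/2$. By Lemma 5.3, the left side is at least $10k\cdot3^{k/2}$. Hence $\ell\ge3^{k/2}$ for large $k$. Since $k=\Theta(n)$, both assertions follow. □

## 6 Complexity Results

Theorem 5.4 concerns particular kinds of proof. We now give a hardness result that applies to every algorithm.

A straight-line program computes an integer from the constant $1$ by additions, subtractions and multiplications. The problem PosSLP asks whether the output is positive, and EquSLP asks whether it is zero [1]. No deterministic polynomial time algorithm is known for either. The first captures unit-cost exact arithmetic, and the second is equivalent to polynomial identity testing for arithmetic circuits [1]. PosSLP-hardness is known for semidefinite feasibility [22] and for extinction probabilities of branching processes [5]. Here we must also supply the second half of (2.1).

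The identity (6.3) below is an explicit case of Kronecker's theorem that products of coefficients of two polynomials are integral over the coefficients of their product.

**Lemma 6.1.** *Let $0<\kappa\le1/4$. From a straight-line program one can construct, in polynomial time, the polynomials of an admissible system and an index $o$ such that $z_o$ has the same sign as the output, zero included.*

*Proof.* We proceed in four steps.

*Step 1: small values.* Let $\eta\in(0,1/2]$ be a parameter. Represent each value $v$ of the program by a pair $(a,b)$ with $b>0$ and $a=vb$. The constant $1$ is represented by $(\eta,\eta)$. A product is represented by $(\eta aa',\eta bb')$, and a sum or difference by $(\eta(ab'\pm a'b),\eta bb')$. If the two operands coincide, first make the copy $(\eta a,\eta b)$.

Listing the members of all pairs gives numbers $t_1,\ldots,t_q$. Write $t_I=\prod_{i\in I}t_i$. Each $t_l$ is $\eta$ times a sum of at most two terms $\pm t_I$, where $I\subseteq\{1,\ldots,l-1\}$ and $|I|\le2$. By induction, $|t_l|\le2\eta$. One of the $t_l$ has the sign of the output.

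*Step 2: the two relations.* Let $\sigma_{l,r}$ be the $r$-th elementary symmetric function of $t_{l+1},\ldots,t_q$. Define

$$w^{I,l}_r=t_I\,\sigma_{l,r},\qquad 0\le r\le q,$$

and let $w_r^{I,l}=0$ for other $r$. We use the following blocks $(I,l)$, in this order:

- the blocks $(\{l\},l)$ for $1\le l\le q$;
- the blocks $(\emptyset,l)$ for $l=q,q-1,\ldots,1$;
- for $l=2,\ldots,q$ in turn, and each $I\subseteq\{1,\ldots,l-1\}$ with $1\le|I|\le2$, the block $(I\cup\{l\},l)$ followed by $(I,l)$.

All their entries are unknowns, except for the constants $w_0^{\emptyset,l}=1$.

Multiplying the definition of $t_l$ by $\sigma_{l,r}$ gives a relation with at most two terms,

$$w_r^{\{l\},l}=\eta\sum\pm w_r^{I,l}.\tag{6.1}$$

For $r\ge1$, the recurrence $\sigma_{l-1,r}=\sigma_{l,r}+t_l\sigma_{l,r-1}$ gives

$$w_r^{\emptyset,q}=0,\qquad w_r^{\emptyset,l}=w_r^{\emptyset,l+1}+w_{r-1}^{\{l+1\},l+1}\quad(l<q).\tag{6.2}$$

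For the blocks of the third kind, write $u=w^{I\cup\{l\},l}$, $v=w^{I,l}$ and $y=w^{I,l-1}$. The block $y$ is on the list and precedes $u$. Since $y_r=v_r+u_{r-1}$ and $u_r=t_lv_r$, we have

$$u_r^2=u_{r-1}u_{r+1}+u_ry_{r+1}-u_{r+1}y_r,\tag{6.3}$$

$$u_r=w_0^{\{l\},l}\,v_r,\qquad v_r=y_r-u_{r-1}.\tag{6.4}$$

Thus $u_r$ has both relations required in (2.1). Every other unknown has an affine relation, and multiplying it by that unknown gives the second one. Let $\tau$ be the total number of terms on the right sides of all these relations.

*Step 3: scaling.* Number the blocks $\beta=1,\ldots,B$ in the above order. Put $\nu_0=4\tau+q+1$ and $\Lambda=2q^2+1$. Give entry $r$ of block $\beta$ the exponent

$$\pi=\nu_0\big[(2B+1-\beta)\Lambda+r^2\big],$$

and replace that entry $w$ by $z=\kappa^{-\pi}w$. Choose $\eta=\kappa^{\pi_{\max}+\nu_0}$.

With $z_0=1$, each term now has the form $\pm\kappa^\nu z_bz_c$, where $\nu$ is a polynomially bounded integer. We claim that $\nu\ge\nu_0$. For (6.1), this follows from the choice of $\eta$. For the other terms, $\nu/\nu_0$ has the following lower bounds:

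- $\Lambda-q^2$ in (6.2) and in the second relation of (6.4), since their right sides use earlier blocks;
- $2$ for $u_{r-1}u_{r+1}$ in (6.3), since $(r-1)^2+(r+1)^2-2r^2=2$;
- $\Lambda-2q^2=1$ for the other two terms of (6.3), since $y$ precedes $u$;
- $2(B+1)\Lambda-(2B\Lambda+q^2)$ in the first relation of (6.4).

Multiplying an affine relation by its unknown does not change the exponents $\nu$. This proves the claim.

Each unknown $w$ is a sum of distinct nonconstant squarefree monomials in the $t_l$. Hence $|w|\le(1+2\eta)^q-1\le4q\eta$, and $|z|\le4q\kappa^{\nu_0}\le1/2$.

*Step 4: bounded exponents and occurrences.* For every $a$, including $a=0$, put $z_{a,i}=\kappa^iz_a$. Add the unknowns $z_{a,i}$ for $1\le i\le\nu_{\max}$, with the relations

$$z_{a,i}=\kappa z_{a,i-1},\qquad z_{a,i}^2=\kappa z_{a,i}z_{a,i-1}.$$

Process the $\tau$ old terms one at a time. Rewrite $\pm\kappa^\nu z_bz_c$ as $\pm\kappa z_{b,i}z_{c,j}$, where $i,j\ge1$ and $i+j=\nu-1$, and neither $i$ nor $j$ has been used for an earlier term. At most $4(\tau-1)$ of the $\nu-2$ choices are excluded, so this is possible.

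Every unknown now occurs in at most four right sides. The system is admissible and has polynomial size. Writing it down requires only the relations, not the values. Finally, $w_0^{\{l\},l}=t_l$, so a positive multiple of each $t_l$ is an unknown. □

**Theorem 6.2.** *Fix $m\ge3$. For connected $m$-uniform hypergraphs of maximum degree at most $C(m)$, the following hold under polynomial time many-one reductions:*

(i) *deciding whether $\rho(\mathcal{G})<s$ is PosSLP-hard, and so, for even $m$, is deciding whether $s\mathcal{I}-\mathcal{A}_{\mathcal{G}}$ is positive definite;*

(ii) *deciding whether $\rho(\mathcal{G})=s$ is EquSLP-hard;*

(iii) *deciding whether one given entry of the Perron vector exceeds another is PosSLP-hard, even when it is known that $\rho(\mathcal{G})=s$.*

*Proof.* Apply Theorem 3.3 to the system of Lemma 6.1. The choice $\epsilon=1$ gives (i) and (ii). For (iii), take $\epsilon=0$ and compare the entries $1+z_o$ and $1-z_o$. □

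The Perron vector is the H-eigenvector centrality of Benson [2]. Thus (iii) says that ranking two vertices exactly by this centrality is PosSLP-hard.

## 7 Conclusions

The largest eigenvalue of a connected uniform hypergraph can be approximated in polynomial time. We have shown that, from order three on, separating it from an integer can nevertheless require $2^{\Theta(n)}$ digits. For even orders, this forces exponentially long Collatz–Wielandt certificates of positive definiteness, however quickly the iteration that produces them converges. Sum of squares certificates do not avoid this below linear degree. These are worst-case statements, and they are consistent with the good numerical behavior reported in [21].

We have not optimized the constants, and the integer $s(m)$ given by the proof is large. The best constant in the exponent of Theorem 4.2 remains open. We also do not know whether every positive definite $\mathcal{Z}$-tensor has a sum of squares certificate of polynomial length when the degree is unrestricted.
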